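# How Many Groups Can Be Treated Equally? Pareto-Optimal Policies under Bipartite Network Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scrubber installed on a power plant affects every population downwind of it, so a policymaker cannot aim an intervention at one group alone. Fair policy learning under such *bipartite network interference* (BNI) selects the Pareto-optimal policy with the smallest welfare gap between two groups. We ask how many groups a Pareto-optimal policy can treat equally, and how small the gap can be once there are more. We answer both questions for $J$ plants, a budget, and $K$ groups with independent, identically distributed Gaussian effect vectors. An equal and Pareto-optimal policy exists with probability $\Phi(\Lambda/K)^K+o(1)$, where $\Lambda$ is an explicit index of the effects and costs. For weakly correlated plants with effects of constant variance, the resulting sharp threshold has order $\sqrt{J/\log J}$, far below the number of plants. For such plants we also determine the least disparity on the Pareto frontier, with its leading constant, for polynomially many groups. Beyond the threshold it is smaller than the disparity of the max-min policy, and the whole difference comes from lowering the best-off groups.

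*Keywords: Interference; Fairness; Pareto Optimality; Leveling Down; Sharp Threshold; Random Linear Programs*

## 1 Introduction

### 1.1 Motivation

Policies that reduce power plant emissions are judged by how much they improve health and by how the gains are shared. Kim, Nethery, Chen and Bargagli-Stoffi (2026) combine these goals by minimizing the welfare gap between two groups over the Pareto frontier, under a budget. The Pareto constraint is meant to stop the planner from closing the gap by harming the better-off group.

Their application splits ZIP codes at one percentile of a poverty measure. A regulator could as well use deciles, or cross poverty with age, race and region. This raises the question: *how many groups can a Pareto-optimal policy treat equally, and what does the fairest such policy do when there are more?*

The question is specific to interference. If each intervention served one group, money could be moved between groups until their gains agreed (Remark 2.1). Under BNI, a group that the planner ignores still receives spillovers, and these may exceed what the planner can guarantee to everyone else. Counting equations suggests that $J$ plants can equalize about $J$ groups. We show that Pareto optimality makes the true number much smaller.

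### 1.2 Related Work

Zigler and Papadogeorgou (2021) formalized BNI. Viviano and Bradic (2024) proposed choosing the fairest policy on the Pareto frontier, which they describe by the welfare weights of Negishi (1960). Kim et al. (2026) carry this rule over to BNI. Both papers study how to estimate the fairest policy for two groups, and leave its disparity unevaluated.

Martinez, Bertran and Sapiro (2020) show that an equal Pareto-optimal solution is also a minimax solution. They note that the minimax and minimum-gap criteria agree for two groups and can differ for more. Liang, Lu, Mu and Okumura (2021) characterize when fairness and accuracy conflict for two groups. Equitable and max-min allocations have also been studied for private goods, where there are no spillovers (Freeman et al., 2019; Glazner and Leshem, 2026). These works do not determine when equality fails, or by how much, as the number of groups grows under spillovers.

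Mathematically, we ask when one player's optimal strategy in a random game has full support. Work on random matrix games concerns independent entries and strategies in a simplex (Berg and Engel, 1998; Jonasson, 2004; Cosson and Massoulié, 2026; Zhou, 2026). In the square Gaussian game about half of the actions are used. The closest analogue of our first theorem is the $\sqrt{2\log n}$ threshold of Bizeul and Najim (2021) for positivity of the solution of a random linear system. As in their proof, we isolate a Gaussian term and bound a remainder. Our system is piecewise constant, however, and its remainder is *not* uniformly small. That remainder determines the fairest policy. Its size comes from the sharp-edge effect behind cube-root asymptotics (Kim and Pollard, 1990).

### 1.3 Contribution and Organization

We obtain three results, which to our knowledge are the first of their kind.

1. We find the asymptotic probability that equality and Pareto optimality are compatible, including inside the critical window. Long-range correlation between plants is allowed.
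2. We find the welfare of every group relative to the worst-off under the max-min policy.
3. For weakly correlated plants, we find the value of the nonconvex problem of minimizing disparity over the Pareto frontier. It is attained asymptotically by a Pareto-optimal policy whose welfare profile is the max-min profile with the top cut off.

Section 2 gives the model and Section 3 the results. Section 4 works through two examples, and Section 5 discusses limitations. All proofs are in Appendix A.

## 2 Setup

There are $J$ intervention units (plants) and $K$ groups of outcome units. In the linear outcome model of Kim et al. (2026), the total effect of plant $j$ on group $s$ is the group average of $H_{ij}f_A(\mathbf X_i^{out})$. Here $\mathbf H$ is the interference map and $f_A$ is the exposure effect. We let $\tau_{sj}$ be a fixed negative multiple of this total effect, so that larger values are better. We treat the effects as known.

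Plant $j$ costs $c_j$ to treat, and the budget is $C$. A policy is a vector of treatment probabilities. The policy class and the welfare of group $s$ are

$$\Pi=\{\pi\in[0,1]^J:\langle c,\pi\rangle\le C\},\qquad W_s(\pi)=\langle\tau_s,\pi\rangle .$$

A policy is Pareto-optimal if no policy in $\Pi$ is at least as good for all groups and better for one. These policies form the frontier $\Pi_0$.

Limits are taken as $J\to\infty$, and "w.h.p." means with probability tending to one. We write $a\lesssim b$ for $a=O(b)$, and $a\prec b$ for $|a|\le b(\log J)^{O(1)}$. The Euclidean norm of the $k$ entries of $x$ that are largest in absolute value is $\|x\|_{(k)}$. Matrix norms are operator norms. The probability simplex is $\Delta^K$, and $\phi,\Phi$ are the standard normal density and distribution function.

**Remark 2.1.** Suppose each plant benefits one group and has no effect on the rest. Suppose also that the max-min value is below what any group would get if all its plants were treated. Then every max-min policy is equal, since otherwise money could be moved from a better-off group to the worst-off ones. It is also Pareto-optimal, since a dominating policy would be an unequal max-min policy. Thus, without interference, the number of groups is no obstacle.

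### 2.1 Modeling Assumptions

Fix constants $L\ge1$ and $\kappa\in(0,1]$. Everything else may depend on $J$.

**(M1)** *Statistically identical groups.* We have $\tau_s=\mu+\xi_s$, where the $\xi_s$ are independent $N(0,\Sigma)$, $\Sigma$ is positive definite, and $\|\mu\|_\infty\le L$.

**(M2)** *Generic costs.* The $c_j$ are independent of each other and of the effects. Their densities $g_j$ are $L$-Lipschitz on $\mathbb R$ and vanish outside $[1/L,L]$. The budget is $C=\sum_j\mathbb E[c_j\mathbf 1\{c_j<\mu_j\}]$.

Let $\pi^0_j=\mathbf 1\{c_j<\mu_j\}$ be the ordinary cost-benefit rule. Put $\gamma_j=g_j(\mu_j)$, $\sigma^2=\max_j\Sigma_{jj}$, and

$$r^2=\mathbb E[\pi^{0\top}\Sigma\pi^0],\qquad R=\sum_j\gamma_j\Sigma_{jj},\qquad \Lambda=R/r .$$

**(M3)** *Nondegeneracy.* $R\ge\sigma^2J/L$ and $r^2\ge\|\Sigma\|J/L$.

**(M4)** *Growth.* $J^\kappa\max(1,\sigma^2)\le\min(K,\Lambda)$ and $K\le J^L$.

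These four assumptions hold throughout. One half of Theorem 3 also uses:

**(M5)** *Weakly correlated plants.* $\|\Sigma\|\,\|\Sigma^{-1}\|\le L$.

Assumption (M1) is favorable to fairness, because no group is systematically disadvantaged. It holds when all groups are present at each location and their exposure effects are independent copies of a Gaussian field with covariance $\Omega$. In that case $\Sigma\propto\mathbf H^\top\Omega\mathbf H$.

The budget formula in (M2) fixes the unit of benefit. If the $\mu_j$ are positive, any budget between zero and the expected total cost takes this form after rescaling the benefits.

The quantity $r$ is the typical deviation of a group's welfare from the mean under $\pi^0$. As Lemma 1 shows, $R$ is the rate at which a group's welfare responds to its welfare weight. Hence $\Lambda$ is the total number of such deviations that the planner can distribute among the groups.

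## 3 Fair Policies for Many Groups under BNI

**Definition 3.1 (Disparity).** Let $D(\pi)=\max_sW_s(\pi)-\min_sW_s(\pi)$.

**Objective 1 (Fairest Pareto-Optimal Policy).** Determine $D^*=\min_{\pi\in\Pi_0}D(\pi)$.

For $K=2$ this is the objective of Kim et al. (2026), with the budget built into the policy class.

For weights $\nu\in\mathbb R^K$ summing to one, let $\Pi(\nu)$ be the set of maximizers of $\sum_s\nu_sW_s$ over $\Pi$. Let $\pi^{mm}$ maximize $\min_sW_s$, with value $v$. Let $\pi^{(s)}$ and $v^{(s)}$ be the same objects when group $s$ is ignored.

**Proposition 3.1 (Pareto Frontier).** *Almost surely, $\Pi_0=\bigcup_{\nu\in\Delta^K}\Pi(\nu)$, and the policies $\pi^{mm}$ and $\pi^{(s)}$ are unique. Moreover, $D^*=0$ if and only if $D(\pi^{mm})=0$, and*

$$W_s(\pi^{mm})-v=\big(W_s(\pi^{(s)})-v^{(s)}\big)_+ .\tag{1}$$

See Appendix A.2. The ingredients are standard, and (1) is the support-constraint argument of scenario optimization (Calafiore and Campi, 2005). It says that equality fails exactly when some group, if ignored, would do better than the worst-off of the others.

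### 3.1 The Response to Welfare Weights

Let $\Xi$ be the $K\times J$ matrix with rows $\xi_s$, and put

$$z=\Lambda/K,\qquad \ell=z-\sqrt{2(\log(1/z))_+},\qquad N=\max\Big\{1,\ \min\big(\sigma\sqrt K,\ (\sigma\Lambda)^{2/3}\big)\Big\}.$$

The vector $X(\pi)=\Xi\pi/r$ differs from $W(\pi)/r$ by a term common to all groups. The vector $Z=\Xi\pi^0/\|\Sigma^{1/2}\pi^0\|_2$ records each group's luck under the cost-benefit rule. Given the costs, its entries are independent standard normals. (On the negligible event $\pi^0=0$, draw $Z$ independently.)

Fix $0<\delta\le\kappa/20$ and define

$$m=\lfloor J^{-\delta}\min(K,\Lambda)\rfloor,\qquad \mathcal N=\Big\{\nu:\textstyle\sum_s\nu_s=1,\ \|\nu\|_1\le2,\ \|\nu\|_2^2\le1/m\Big\}.$$

**Lemma 1 (Linear Response).** *W.h.p. the following holds for all $\nu\in\mathcal N$ and $\pi\in\Pi(\nu)$. Define $d$ by*

$$X(\pi)=Z+\Lambda\nu+d .$$

*Then:*

*(i) $\|\pi-\pi^0\|_1\le J^{1-9\delta}$;*

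*(ii) $\|d\|_{(m)}\le J^{-2\delta}\sqrt m\,\max(1,z)$;*

*(iii) if $z\le2\sqrt{\log K}$, then $\sum_sd_s^2\,\mathbf 1\{|d_s|>1\}\prec N$.*

The proof, in Appendix A.4, chains over sparse approximations of $\nu$. The lemma says that welfare is luck plus a multiple of the weight, apart from about $N$ exceptional groups. Weights outside $\mathcal N$ are ruled out by the next result.

**Lemma 2 (Concentrated Weights Are Unfair).** *W.h.p., for every $S\subseteq[K]$ with $|S|\ge K-1$, every $\nu\in\Delta^K\setminus\mathcal N$ supported in $S$, and every $\pi\in\Pi(\nu)$,*

$$\sum_s\nu_sW_s(\pi)-\frac1{|S|}\sum_{s\in S}W_s(\pi)\ge \frac{rJ^\delta}2 .$$

This follows from Lemma 1 by monotonicity (Appendix A.5).

### 3.2 Theoretical Results

**Theorem 1 (Threshold for Equality).** *We have*

$$\mathbb P(D^*=0)=\Phi(\Lambda/K)^K+o(1).$$

*In particular, let $K_c=\Lambda/\sqrt{2\log\Lambda}$ and fix $\varepsilon>0$. An equal Pareto-optimal policy exists w.h.p. if $K\le(1-\varepsilon)K_c$, and w.h.p. none exists if $K\ge(1+\varepsilon)K_c$.*

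**Theorem 2 (Max-Min Welfare).** *We have*

$$\max_s\big|W_s(\pi^{mm})-v-r(Z_s-\ell)_+\big|=o_P(r\sqrt{\log K}).$$

*Consequently $D(\pi^{mm})=r(\sqrt{2\log K}-\ell)_++o_P(r\sqrt{\log K})$.*

Both theorems are proved in Appendix A.6 by applying Lemma 1 to the policies $\pi^{(s)}$. The max-min policy raises the unlucky groups to the level $\ell$ and leaves the others where they are.

Since weights cannot be negative, one might expect that no Pareto-optimal policy can lower the lucky groups. In fact the planner can choose which groups are the exceptions in Lemma 1.

**Theorem 3 (Least Disparity on the Frontier).** *Let $\mathcal D=\big(\sqrt{2\log(K/N)}-\ell\big)_+$. Then $D^*\ge r\mathcal D-o_P(r\sqrt{\log K})$. If (M5) holds, then*

$$D^*=r\mathcal D+o_P(r\sqrt{\log K}).$$

*Moreover, under (M5) and for each $\varepsilon>0$, w.h.p. some $\pi\in\Pi_0$ satisfies*

$$\max_s\Big|W_s(\pi)-\min\{W_s(\pi^{mm}),\ v+r\mathcal D\}\Big|\le\varepsilon r\sqrt{\log K}.\tag{2}$$

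The proof is in Appendix A.7. Small perturbations of the weights produce exponentially many Pareto-optimal policies, which differ in their choice of marginal plants. Sudakov's inequality shows that one of them lowers the luckiest groups by the required amounts. A random rotation then shows that this can be done without disturbing any other group.

**Remark 3.1.** Every fairest policy has minimum welfare at most $v$, and so gives no group more than $v+D^*$. Its advantage in disparity over $\pi^{mm}$ therefore comes entirely from lowering the top. The policy in (2) is exactly Pareto-optimal, yet at leading order no group gains what the top groups lose. With many groups, the Pareto constraint permits what is effectively leveling down.

## 4 Examples

### 4.1 Independent Plants

Let $\Sigma=\sigma^2I$ with $\sigma$ constant. Let $\bar\pi$ and $\bar\gamma$ be the averages of $\mathbb E\pi^0_j$ and $\gamma_j$, both bounded away from zero. Then

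$$\Lambda=\sigma\bar\gamma\sqrt{J/\bar\pi},\qquad K_c\sim\sigma\bar\gamma\sqrt{\frac{J}{\bar\pi\log J}},\qquad N\asymp\min(\sqrt K,J^{1/3}).$$

Theorems 2 and 3 give the following limits in probability, in units of $r\sqrt{\log J}$.

| Number of groups | Max-min disparity | Least disparity $D^*$ |
|---|---|---|
| $K\sim xK_c$, $0<x<1$ | exactly $0$ w.h.p. | exactly $0$ w.h.p. |
| $K\sim xK_c$, $1<x\le\sqrt2$ | $1-1/x$ | $0$, but $D^*>0$ w.h.p. |
| $K\sim xK_c$, $x>\sqrt2$ | $1-1/x$ | $1/\sqrt2-1/x$ |
| $K\sim J^\alpha$, $1/2<\alpha\le2/3$ | $\sqrt{2\alpha}+\sqrt{2\alpha-1}$ | $\sqrt\alpha+\sqrt{2\alpha-1}$ |
| $K\sim J^\alpha$, $\alpha>2/3$ | $\sqrt{2\alpha}+\sqrt{2\alpha-1}$ | $\sqrt{2\alpha-2/3}+\sqrt{2\alpha-1}$ |

Thus approximate equality survives for $\sqrt2$ times as many groups as exact equality. A further transition occurs at $K=J^{2/3}$, where the number of groups that can be lowered stops growing.

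### 4.2 Overlapping Plumes

Suppose the plants have a common constant variance, and their correlation matrix is nonnegative with row sums $\omega\le J^{1-\eta}$ for some fixed $\eta>0$. Thus $\omega$ measures how many plumes overlap a given one. Suppose also that $\bar\gamma$ and all $\mathbb E\pi_j^0$ are bounded away from zero.

Then $\|\Sigma\|=\omega\sigma^2$ and $r^2\asymp\omega\sigma^2J$, so (M3) holds. Theorem 1 gives $K_c\asymp\sqrt{J/(\omega\log J)}$. At a given effect variance, greater overlap reduces the number of groups that can be treated equally.

## 5 Discussion

Under BNI, equality and Pareto optimality become incompatible at about $\Lambda/\sqrt{2\log\Lambda}$ groups, even when the groups are statistically identical. Below this threshold, the fairest Pareto-optimal policy is the max-min policy, as it is for two groups. Above it, the two criteria can differ at leading order. A policymaker who adopts the Pareto constraint to avoid harm then has reason to prefer max-min.

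Several limitations remain. The effects are Gaussian and known, and systematic differences between groups are excluded. The disparities we study therefore arise by chance, and in Section 4.1 they are a vanishing fraction of total benefit. Without (M5), we prove only the lower bound in Theorem 3. Finally, the results are asymptotic, and we have not assessed their accuracy for a few hundred plants.

# Supplementary Materials

## A Proofs

### A.1 Notation and Standard Tools

We use the following facts (Vershynin, 2018). The first four hold with probability at least $1-2e^{-x}$, for $x\ge1$.

- A sum of independent centered variables, each bounded by $b$ and with total variance $V$, is $O(\sqrt{Vx}+bx)$.
- A $b$-Lipschitz function of a standard Gaussian vector is within $O(b\sqrt x)$ of its mean.
- If $g\sim N(0,A)$, then $\|g\|_2^2=\operatorname{tr}A+O(\sqrt{x\|A\|\operatorname{tr}A}+x\|A\|)$.
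- A given coordinate of a uniform unit vector in a $k$-dimensional subspace is $O(\sqrt{x/k})$.
- (Sudakov.) If $n$ centered jointly Gaussian variables are at pairwise $L^2$ distance at least $a$, their expected maximum is $\gtrsim a\sqrt{\log n}$.

A vector is $k$-sparse if it has at most $k$ nonzero entries. Put $|u|_k=\|u\|_2+\|u\|_1/\sqrt k$. If $u$ is split into blocks of $k$ entries in decreasing order of magnitude, the Euclidean norms of the blocks sum to at most $|u|_k$. This standard device from compressed sensing shows that a seminorm bounded by one on $k$-sparse unit vectors is bounded by $|\cdot|_k$. In particular, $|\langle u,d\rangle|\le|u|_k\|d\|_{(k)}$. For $\nu\in\mathcal N$ we have $|\nu|_m\le3/\sqrt m$.

Let $\Gamma=\operatorname{diag}(\gamma_j)$ and

$$\omega=\|\Sigma\|/\sigma^2,\qquad t=\sigma/\sqrt m,\qquad k_*=\min\{K,(\sigma J/\omega)^{2/3}\}.$$

By (M2) and (M3), $R\asymp\sigma^2J$, $r^2\asymp\omega\sigma^2J$ and $\Lambda\asymp\sigma\sqrt{J/\omega}$. Hence $J/\omega\asymp\Lambda(\Lambda/\sigma^2)$ and $(\sigma J/\omega)^{2/3}\asymp\Lambda(\Lambda/\sigma^2)^{1/3}$. Together with (M4), these give

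$$m\le k_*\lesssim J^{1-13\delta}/\omega,\qquad N\asymp\max(1,\sigma\sqrt{k_*})\lesssim J^{-5\delta}m,\qquad t\lesssim J^{-9.5\delta},\tag{A.1}$$

$$\sqrt J+\omega m\lesssim Jt,\qquad \sigma\omega k_*\lesssim r\sqrt N,\qquad \Lambda/m\sim J^\delta\max(1,z).\tag{A.2}$$

Also $\sum_j\gamma_j\ge J/L$, and $\gamma_j>0$ forces $\mu_j\ge1/L$. Thus $\sum_j\gamma_j\mu_j$ and $\sum_j\gamma_j\mu_j^2$ are of order $J$.

Let $\hat r=\|\Sigma^{1/2}\pi^0\|_2$. The entries of $\pi^0$ are independent and bounded, so $\operatorname{Var}(\hat r^2)\lesssim\|\Sigma\|^2J$. Therefore, w.h.p.,

$$\|Z\|_\infty\prec1,\qquad\|X(\pi^0)-Z\|_\infty\prec J^{-1/2}.\tag{A.3}$$

When we distinguish cases according to the size of $z$, we pass to subsequences.

### A.2 Proof of Proposition 3.1

Condition on the costs. The polytope $\Pi$ has finitely many faces, and the effects have a joint density. So almost surely, for each face with direction space $E$ and each $S\subseteq[K]$, the map $W_S=(W_s)_{s\in S}$ has rank $\min(|S|,\dim E)$ on $E$.

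Take $\nu\in\Delta^K$ with support $S$, and consider the face $\Pi(\nu)$. The image $W_S(E)$ is orthogonal to $\nu$, so the rank is less than $|S|$. Hence $W_S$ is injective on $\Pi(\nu)$.

A policy that is at least as good as $\pi\in\Pi(\nu)$ for every group lies in $\Pi(\nu)$ and has the same $W_S$. It therefore equals $\pi$, and so $\Pi(\nu)\subseteq\Pi_0$. The reverse inclusion for the union follows from the separating hyperplane theorem. In particular, $\Pi_0$ is a finite union of faces and is compact.

By the minimax theorem there is a $\nu$ such that every max-min policy lies in $\Pi(\nu)$ and gives welfare $v$ to each group in the support of $\nu$. Injectivity gives uniqueness, and the same argument applies to $\pi^{(s)}$. Thus $\pi^{mm}\in\Pi_0$. Conversely, an equal Pareto-optimal policy is max-min, since a policy with a larger minimum would dominate it.

If the right side of (1) is positive, then $\pi^{(s)}$ is max-min for all $K$ groups. If the left side is positive, then $\pi^{mm}$ is a local, hence global, maximizer of the concave function $\min_{s'\ne s}W_{s'}$. In either case $\pi^{mm}=\pi^{(s)}$ and $v=v^{(s)}$, so (1) holds. Otherwise both sides vanish. ∎

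### A.3 Helper Lemmas

**Lemma 3 (Gaussian Estimates).** *W.h.p., for all positive integers $k\le J/\omega$ and $q\le J$, and all $u,w\in\mathbb R^K$:*

*(a) $\|\Xi^\top u\|_{(q)}\prec\sigma(\sqrt q+\sqrt{\omega k})|u|_k$. In particular $\|\Xi^\top u\|_2\prec\sigma\sqrt J|u|_k$, and all but at most $\omega k$ entries of $\Xi^\top u$ are $\prec\sigma|u|_k$.*

*(b) $u^\top(\Xi\Gamma\Xi^\top-RI)w\prec\sigma r\sqrt k\,|u|_k|w|_k$.*

*(c) $\|\Xi\Gamma\mu\|_\infty\prec r$.*

*Proof.* For a fixed unit vector $u$ we have $\Xi^\top u\sim N(0,\Sigma)$. The norm $\|\Xi^\top u\|_{(q)}$ has mean at most $\sqrt q\,\mathbb E\|\Xi^\top u\|_\infty\prec\sigma\sqrt q$. It is a $\sigma\sqrt\omega$-Lipschitz function of a standard Gaussian vector. The vector $\Gamma^{1/2}\Xi^\top u$ has a covariance matrix of trace $R$ and norm $O(\omega\sigma^2)$.

Apply the tail bounds of A.1 with $x$ a large multiple of $k\log J$. Take a union bound over $k$, $q$, and $1/4$-nets of the unit spheres on all supports of size at most $2k$. Since $\omega\sigma^2k\lesssim\sigma r\sqrt k$, this gives (a) and (b) for $k$-sparse unit vectors. The block decomposition extends them to all vectors. The two special cases of (a) use $q=J$ and $q=\lceil\omega k\rceil$.

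Each entry in (c) is Gaussian with variance $O(\|\Sigma\|J)=O(r^2)$. ∎

For $\theta\in\mathbb R^J$, say that $\pi\in[0,1]^J$ *follows* $\theta$ if $\pi_j=1$ when $c_j<\theta_j$ and $\pi_j=0$ when $c_j>\theta_j$. Let $G(\theta)_j=\int_{-\infty}^{\theta_j}g_j$, and put

$$\Theta_k=\{\beta\mu+\Xi^\top w:\ |\beta|\le2,\ \|w\|_2\le2,\ w\text{ is }k\text{-sparse}\}.$$

**Lemma 4 (Cost Fluctuations).** *Let $\mathcal H\subset\mathbb R^J$ be a set of $J^{O(m)}$ vectors determined by $\Xi$. W.h.p. the following holds for all $m\le k\le J$, all $\theta,\theta'\in\Theta_k$, and all $\pi,\pi'$ following them. With $M=\|G(\theta)-G(\theta')\|_1$:*

*(a) $\#\{j:|c_j-\theta_j|\le a\}\prec Ja+k$ for all $a\ge0$;*

*(b) $\langle h,\pi-G(\theta)-\pi'+G(\theta')\rangle\prec\|h\|_\infty(\sqrt{Mk}+k)$ for all $h\in\mathcal H$;*

*(c) $M\prec\|\pi-\pi'\|_2^2+k$.*

*Proof.* Condition on $\Xi$, whose norm is $J^{O(1)}$ w.h.p. Then $\Theta_k$ has a $1/J$-net of size $J^{O(k)}$ in the supremum norm.

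First take net points, with the vectors $\pi_j=\mathbf 1\{c_j<\theta_j\}$ and $\pi'_j=\mathbf 1\{c_j<\theta'_j\}$. The count in (a) is a sum of independent indicators with mean $O(Ja)$. The sum in (b) has independent centered terms and variance at most $\|h\|_\infty^2M$. The squared distance in (c) is a sum of independent indicators with mean $M$. Bernstein's inequality and a union bound give all three claims on the nets, for dyadic $a\in[1/J,2]$.

Claim (a) extends to all $\theta$ and $a$ by monotonicity. By (a), a vector following $\theta$ differs from the indicator vector of the nearest net point in $\prec k$ coordinates. Passing to that net point changes $G(\theta)$ by $O(1)$ in $\ell_1$. This extends (b) and (c). ∎

**Lemma 5 (Water Level).** *Let $T(x)=\sum_s(x-Z_s)_+$ and suppose $z\le2\sqrt{\log K}$. Fix $\varepsilon\in(0,1)$ and put $\eta=\varepsilon\sqrt{\log K}$. W.h.p.,*

$$T(\ell-\eta)\le(1-\varepsilon/6)\Lambda,\qquad T(\ell+\eta)\ge(1+\varepsilon/6)\Lambda,\qquad\#\{s:Z_s<\ell+\eta\}\le\Lambda K^{2\varepsilon}.$$

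*Proof.* The increasing function $\psi(x)=\mathbb E(x-Z_1)_+$ satisfies $\phi(|x|+2)\le\psi(x)-x_+\le\phi(x)$.

Suppose $z\ge1$, so that $\ell=z$. Then $\psi(z+\eta)\ge(1+\varepsilon/2)z$. If $z\ge\eta/2$, then $\psi(z-\eta)\le z-\eta/2+1\le(1-\varepsilon/5)z$. Otherwise $\psi(z-\eta)\le\phi(\eta/2)=o(z)$.

Suppose instead that $z=e^{-y^2/2}<1$, so that $-y\le\ell\le1-y$. Then $\psi(\ell-\eta)\le\phi(y+\eta-1)=o(z)$. Also, $\psi(\ell+\eta)$ is at least $\eta/2$ if $y\le\eta/2$, and at least $\phi(y-\eta/2+2)$ otherwise. In both cases $\psi(\ell+\eta)/z\to\infty$.

At $x=\ell\pm\eta$ we have $\mathbb ET(x)=K\psi(x)$ and $\operatorname{Var}T(x)\prec\mathbb ET(x)+1$. Since $Kz=\Lambda\ge J^\kappa$, Chebyshev's inequality gives the first two claims.

The third claim is trivial for $z\ge1$. For $z<1$ the expected count is at most $Ke^{-(y-\eta-1)_+^2/2}\le\Lambda e^{y(\eta+1)}$. As $y\le\sqrt{2\log K}$, Markov's inequality finishes the proof. ∎

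### A.4 Proof of Lemma 1

**Step 1: The shadow price.** The policy $\pi$ maximizes $\langle\mu+a,\cdot\rangle$, where $a=\Xi^\top\nu$. By linear programming duality there is a $\lambda\ge0$ such that $\pi_j=1$ if $\lambda c_j<\mu_j+a_j$, and $\pi_j=0$ if $\lambda c_j>\mu_j+a_j$. If $\lambda>0$, the budget is exhausted.

Let $\bar t$ be $t$ times a large power of $\log J$. By Lemma 3(a), $|a_j|\le\bar t$ for all but at most $\omega m$ indices. The sum $C(x)=\sum_jc_j\mathbf 1\{c_j<\mu_j+x\}$ has mean $C+x\sum_j\gamma_j\mu_j+O(Jx^2)$ and variance $O(J)$. By (A.2), w.h.p.,

$$C(\bar t)>C+L\omega m,\qquad C(-\bar t)<C-L\omega m .$$

If $\lambda<1-2L\bar t$, every nonexceptional plant with $c_j<\mu_j+\bar t$ is treated, which exceeds the budget. If $\lambda>1+2L\bar t$, no nonexceptional plant with $c_j\ge\mu_j-\bar t$ is treated, which leaves budget unspent. Both are impossible. Hence $\pi$ follows $\theta=\beta(\mu+\Xi^\top\nu)$ with $\beta=1/\lambda$, and

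$$|\beta-1|\prec t,\qquad|\theta_j-\mu_j|\prec t\ \text{ for all but at most }\omega m\text{ indices}.\tag{A.4}$$

Lemma 4(a), applied at $\mu$, gives $\|\pi-\pi^0\|_1\prec Jt$. This proves (i).

**Step 2: The mean response.** Let $u$ range over $1/2$-nets of the unit spheres on all supports of size $m$. There are $J^{O(m)}$ such vectors, and $\|d\|_{(m)}\le2\max_u\langle u,d\rangle$.

Write $h=\Xi^\top u=h'+h''$, where $h''$ contains the $\lfloor\omega m\rfloor$ entries of largest magnitude. By Lemma 3(a), $\|h'\|_\infty\prec\sigma$ and $\|h''\|_2\prec\sigma\sqrt{\omega m}$. We take the vectors $h'$ as the set $\mathcal H$ of Lemma 4.

By (M2), $G(\theta)-G(\mu)=\Gamma(\theta-\mu)+\mathcal E$, where $|\mathcal E_j|\lesssim\min(|\theta_j-\mu_j|,|\theta_j-\mu_j|^2)$. Lemma 3(a) gives $\|\theta-\mu\|_2\prec t\sqrt J$. It also shows that $\theta-\mu$ has norm $\prec t\sqrt{\omega m}$ on the support of $h''$. So

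$$\langle h,\mathcal E\rangle\prec\sigma Jt^2+\sigma t\omega m\lesssim\sigma R/m .$$

Next,

$$\langle h,\Gamma(\theta-\mu)\rangle-R\langle u,\nu\rangle=(\beta-1)u^\top\Xi\Gamma\mu+(\beta-1)R\langle u,\nu\rangle+\beta u^\top(\Xi\Gamma\Xi^\top-RI)\nu .$$

By Lemma 3, the three terms are $\prec\sigma r$, $\prec\sigma R/m$ and $\prec\sigma r$. Since $r\le R/m$, we obtain

$$\langle h,G(\theta)-G(\mu)\rangle-R\langle u,\nu\rangle\prec\sigma R/m.\tag{A.5}$$

**Step 3: Chaining.** Let $k_i=2^{i-1}m$ for $1\le i\le n$, where $n$ is the first index with $k_n\ge k_*$. Let $\nu^i$ keep the $k_i$ entries of $\nu$ of largest magnitude, or all of them if $k_i\ge K$. Put $\theta^0=\mu$ and $\theta^i=\beta(\mu+\Xi^\top\nu^i)\in\Theta_{k_i}$. For $i\ge1$ choose $\pi^i$ following $\theta^i$. Write $e^i=\pi^i-G(\theta^i)$ and $e=\pi-G(\theta)$.

We have $|\nu-\nu^i|_{k_i}\le4/\sqrt{k_i}$, so Lemma 3(a) gives $\|\theta-\theta^i\|_1\prec J\sigma/\sqrt{k_i}$. Also $\|\theta-\theta^0\|_1\prec Jt$. It follows that $\|G(\theta^i)-G(\theta^{i-1})\|_1\prec J\sigma/\sqrt{k_i}$. By Lemma 4(b), (A.1) and (A.2),

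$$\langle h',e^i-e^{i-1}\rangle\prec\sigma\Big(\sqrt{J\sigma\sqrt{k_i}}+k_i\Big)\lesssim r\sqrt N .$$

If $k_*=K$, then $\theta^n=\theta$, and we choose $\pi^n=\pi$. Otherwise $J\sigma/\sqrt{k_*}=\omega k_*$, and all but $2\omega k_*$ entries of $\theta-\theta^n$ are $\prec\sigma/\sqrt{k_*}$. Lemma 4(a) then gives $\|e-e^n\|_1\prec\omega k_*$. Thus $\langle h',e-e^n\rangle\prec\sigma\omega k_*\lesssim r\sqrt N$.

Finally, $\langle h'',e-e^0\rangle\prec\sigma\omega m\lesssim r\sqrt N$. Summing these $O(\log J)$ terms gives

$$\langle h,e-e^0\rangle\prec r\sqrt N.\tag{A.6}$$

**Step 4: Conclusion.** Since $\pi-\pi^0=G(\theta)-G(\mu)+e-e^0$, equations (A.3), (A.5) and (A.6) yield

$$\|d\|_{(m)}\prec\sqrt N+\sigma\Lambda/m .$$

Claim (ii) follows from (A.1) and (A.2).

If $z\le2\sqrt{\log K}$, then $(\sigma\Lambda/m)^2\prec\sigma^2J^{2\delta}\le\sigma\sqrt{k_*}\,tJ^{2\delta}\lesssim N$. So $\|d\|_{(m)}^2\prec N$. By (A.1), fewer than $m$ entries of $d$ exceed one in absolute value, and (iii) follows. ∎

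### A.5 Proof of Lemma 2

Let $\bar\nu$ be uniform on $S$, so that $\|\bar\nu\|_2^2=o(1/m)$. Choose $a\in(0,1)$ such that $\nu'=\bar\nu+a(\nu-\bar\nu)$ has $\|\nu'\|_2^2=1/m$, and take $\pi'\in\Pi(\nu')$. Adding the optimality inequalities of $\pi$ and $\pi'$ gives $\langle\nu-\nu',W(\pi)-W(\pi')\rangle\ge0$. Hence, by Lemma 1 at $\nu'$,

$$\frac ar\langle\nu-\bar\nu,W(\pi)\rangle\ge\langle\nu'-\bar\nu,Z+\Lambda\nu'+d\rangle\ge\frac\Lambda m-\frac\Lambda{|S|}-2\|Z\|_\infty-3J^{-2\delta}\max(1,z).$$

By (A.2), the right side is $(1-o(1))\Lambda/m\ge J^\delta/2$. ∎

### A.6 Proof of Theorems 1 and 2

Take $\delta=\kappa/20$. All estimates below hold w.h.p., simultaneously for every $s$.

Let $\nu$ be the minimax weights of the problem that ignores group $s$. They are supported on groups with the least welfare in that problem, so Lemma 2 forces $\nu\in\mathcal N$. Thus Lemma 1 applies to $\pi^{(s)}$.

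Let $x_s=\min_{s'\ne s}X_{s'}(\pi^{(s)})$. For $s'\ne s$ we have $Z_{s'}+\Lambda\nu_{s'}+d_{s'}\ge x_s$, with equality when $\nu_{s'}>0$. Summing the weights gives

$$\sum_{s'\ne s}(x_s-Z_{s'}-d_{s'})_+=\Lambda.\tag{A.7}$$

The vector $\pi^{(s)}-\pi^0$ is independent of $\xi_s$. By Lemma 1(i) and (M3), the conditionally Gaussian variable $\langle\xi_s,\pi^{(s)}-\pi^0\rangle/r$ has standard deviation $O(J^{-4.5\delta})$. A union bound over $s$, together with (A.3) and (1), gives

$$\frac{W_s(\pi^{mm})-v}r=\big(Z_s-x_s+O(J^{-4\delta})\big)_+.\tag{A.8}$$

It remains to locate $x_s$. Let $T_s$ be the sum $T$ with term $s$ omitted.

**The range $z\le2\sqrt{\log K}$.** Lemma 1(iii) gives $\sum_{s'}(|d_{s'}|-1)_+=o(\Lambda)$. By (A.7),

$$T_s(x_s-1)\le(1+o(1))\Lambda,\qquad T_s(x_s+1)\ge(1-o(1))\Lambda .$$

At the points $\ell\pm\eta$ of Lemma 5 we have $T-T_s\prec1$. That lemma therefore gives $|x_s-\ell|\le\eta+1$. With (A.8) and $\max_sZ_s=(1+o_P(1))\sqrt{2\log K}$, this proves Theorem 2 in this range.

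If moreover $z\le\sqrt{\log K}$, it follows that $D(\pi^{mm})>0$ w.h.p. Since $\Phi(z)^K\to0$ in this case, Proposition 3.1 gives Theorem 1.

**The range $z\ge\sqrt{\log K}$.** Lemma 1(ii) gives $\|d\|_1\le K\|d\|_{(m)}/\sqrt m\le\Lambda J^{-2\delta}$. So $T_s(x_s)=\Lambda(1+O(J^{-2\delta}))$. Uniformly in $x\ge z/2$,

$$T_s(x)=(K-1)x-\sum_{s'\ne s}Z_{s'}+\sum_{s'\ne s}(Z_{s'}-x)_+=(K-1)x+O(K^{9/10}),$$

because $\mathbb E\sum_{s'}(Z_{s'}-z/2)_+\le K^{7/8}$. As $T_s$ is monotone and $K^{-1/10}\le J^{-2\delta}$, we get $x_s=z(1+O(J^{-2\delta}))$.

By (A.8) and Proposition 3.1, $\mathbb P(D^*=0)$ lies, up to $o(1)$, between the two values $\Phi(z(1\pm J^{-\delta}))^K$. If $z\le2\sqrt{\log K}$, the perturbation multiplies $1-\Phi(z)$ by $1+o(1)$, so both values are $\Phi(z)^K+o(1)$. If $z>2\sqrt{\log K}$, all three values tend to one. This proves the formula in Theorem 1, and the threshold follows from the Gaussian tail.

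Finally, if $z>2\sqrt{\log K}$, then w.h.p. $\pi^{mm}$ is equal and $\max_sZ_s<\ell$. So Theorem 2 holds in this range too. ∎

### A.7 Proof of Theorem 3

If $z>2\sqrt{\log K}$, then $\mathcal D=0$ and Theorem 1 gives every claim, with $\pi=\pi^{mm}$. Assume from now on that $z\le2\sqrt{\log K}$. Fix a small $\varepsilon>0$, and put $\eta=\varepsilon\sqrt{\log K}$ and $\delta=\kappa\varepsilon^2/20$.

#### Lower bound

Let $\pi\in\Pi(\nu)$ with $\nu\in\Delta^K$. If $\nu\notin\mathcal N$, Lemma 2 gives $D(\pi)\ge rJ^\delta/2>r\mathcal D$. So suppose $\nu\in\mathcal N$, and let $x=\min_sX_s(\pi)$.

We have $\Lambda\nu_s\ge(x-Z_s-d_s)_+$. Summing and using Lemma 1(iii) gives $T(x-1)\le(1+o(1))\Lambda$. By Lemma 5, $x\le\ell+\eta+1$.

By (M4), $K/N\ge J^{\kappa/2}$, so $\eta\le\sqrt{2\log(K/N)}$ when $\varepsilon$ is small. The number of groups with $Z_s\ge\sqrt{2\log(K/N)}-\eta$ is then binomial with mean at least $NK^{\varepsilon^2/3}$. By Lemma 1(iii), w.h.p. one of these groups has $|d_s|\le1$, whatever $\pi$ is. Since $\nu_s\ge0$,

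$$D(\pi)/r\ge\sqrt{2\log(K/N)}-\ell-2\eta-2 .$$

This holds for all such $\pi$ simultaneously, which proves the lower bound.

#### Upper bound

Under (M5), $\omega\asymp1$ and $\Sigma\succeq\sigma^2I/L$.

**Step 1: The target profile.** Define $\hat\ell$ by $T(\hat\ell)=\Lambda$, and put

$$U=\max\{\hat\ell,\sqrt{2\log(K/N)}\}+\eta,\qquad p_s=(\hat\ell-Z_s)_+,\qquad u_s=-(Z_s-U)_+ .$$

Our target is $Z+p+u$, which is $Z$ clipped to $[\hat\ell,U]$.

Lemma 5, applied with arbitrarily small constants, shows that $\hat\ell=\ell+o_P(\sqrt{\log K})$. It also shows that w.h.p. $\|p\|_\infty\prec1$ and $|\operatorname{supp}p|\le\Lambda J^\delta$. The quantity $|\operatorname{supp}u|+\|u\|_2^2$ has mean at most $NK^{-\varepsilon^2/2}$. Hence, w.h.p.,

$$|\operatorname{supp}u|+\|u\|_2^2\le NJ^{-4\delta}.\tag{A.9}$$

Set $k=\lfloor\min\{K/2,(\sigma J)^{2/3}J^{-2\delta}\}\rfloor$ and $\rho=J^{-2\delta}/\sqrt k$. Since $(\sigma J)^{2/3}\gtrsim\Lambda J^{6\delta}$,

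$$m\le k,\qquad\Lambda\prec k,\qquad|\operatorname{supp}p|\le3k,\qquad J^{-2\delta}k_*\lesssim k\lesssim k_*,\qquad J\sigma\rho\ge J^\delta k.\tag{A.10}$$

Let $B$ consist of the $k$ groups with the smallest $Z_s$, and define

$$\nu^0=(1-J^{-\delta})\,p/\Lambda+J^{-\delta}\mathbf 1_B/k\in\Delta^K .$$

The supports of $\nu^0$ and $u$ are disjoint. Also $\|\nu^0\|_\infty\prec1/\Lambda$ and $\|\Lambda\nu^0-p\|_\infty=o(1)$.

Let $V$ be the space of vectors supported on $B$ and orthogonal to $\mathbf 1$, $Z$ and $\nu^0$. Its dimension is at least $k-3$. Consider

$$\mathcal S=\{(\zeta,\pi):\ \zeta\in V,\ \|\zeta\|_2\le\rho,\ \pi\in\Pi(\nu^0+\zeta)\}.$$

All the weights $\nu^0+\zeta$ are $4k$-sparse and belong to $\mathcal N$, although they may have negative entries. The set $\mathcal S$ is compact, and it projects onto a ball with convex fibers. It is therefore connected.

**Step 2: Separated weights give separated policies.** Take $(\zeta,\pi),(\zeta',\pi')\in\mathcal S$ with $\|\zeta-\zeta'\|_2\ge\rho/2$. Let $\theta,\theta'\in\Theta_{4k}$ be their threshold vectors from (A.4). Then

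$$x:=\theta-\theta'=(\beta-\beta')\mu+\Xi^\top w,\qquad w=\beta(\nu^0+\zeta)-\beta'(\nu^0+\zeta').$$

Projecting on $V$ shows that $\|w\|_2\ge\rho/3$. Put $\chi=|\beta-\beta'|+\sigma\|w\|_2$. By Lemma 3(b) and (c),

$$x^\top\Gamma x-(\beta-\beta')^2\mu^\top\Gamma\mu-R\|w\|_2^2\prec\chi^2\sqrt{kJ}.$$

Since $k\lesssim J^{1-13\delta}$, it follows that $x^\top\Gamma x\gtrsim J\chi^2$.

By Lemma 3(a) and (A.4), outside a set $\mathcal I$ of $O(k)$ indices we have $|x_j|\prec\chi$ and $|\theta_j-\mu_j|+|\theta'_j-\mu_j|\prec t$. Lemma 3(a) also gives $\sum_{j\in\mathcal I}x_j^2\prec k\chi^2$. Therefore $J\chi\prec\sum_{j\notin\mathcal I}\gamma_j|x_j|$.

For $j\notin\mathcal I$, the density $g_j$ differs from $\gamma_j$ by $\prec t$ between $\theta_j$ and $\theta'_j$. Hence $J\chi\prec\|G(\theta)-G(\theta')\|_1$. Lemma 4(c) and the last inequality in (A.10) now give

$$J\sigma\rho\prec\|\pi-\pi'\|_2^2.\tag{A.11}$$

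By a volume argument, the ball in $V$ contains $2^{k-3}$ points at pairwise distance at least $\rho/2$. So w.h.p. $\mathcal S$ contains $2^{k-3}$ policies that satisfy (A.11) pairwise.

**Step 3: Lowering the luckiest groups.** Condition on $(c,Z)$. Write $\Xi=Zb^\top+\tilde\Xi$, where $b=\Sigma\pi^0/\hat r$. The rows of $\tilde\Xi$ are independent $N(0,\Sigma-bb^\top)$. Decompose orthogonally

$$\mathbb R^K=\operatorname{span}(\nu^0)\oplus V\oplus\operatorname{span}(u)\oplus V'.$$

The projections of $\tilde\Xi$ on these four spaces are independent, and $\mathcal S$ depends only on the first two.

Write $y=\pi-\pi^0$. By Lemma 1(i), w.h.p. every policy in $\mathcal S$ satisfies

$$|\langle b,y\rangle|\le\|\Sigma^{1/2}y\|_2\lesssim rJ^{-4.5\delta}.\tag{A.12}$$

Condition further on the first two projections, assuming that $\mathcal S$ satisfies (A.12) and the conclusion of Step 2.

If $u=0$, choose any pair in $\mathcal S$ with $\zeta=0$. Otherwise (A.9) gives $N\ge J^{4\delta}$, so that $N\asymp\sigma\sqrt{k_*}$. The vector $\tilde g=\tilde\Xi^\top u/\|u\|_2$ is independent of $\mathcal S$. Adding an independent standard normal multiple of $b$ gives a vector $g\sim N(0,\Sigma)$. By Sudakov's inequality, (A.10) and (A.11),

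$$r\sqrt{NJ^{-3\delta}}\lesssim\sigma\sqrt{J\sigma\rho\,k}\prec\mathbb E\max_{\mathcal S}\langle g,y\rangle .$$

By (A.12), replacing $g$ with $\tilde g$ changes this expectation by $o(r)$, and the maximum is within $r$ of its mean w.h.p. Comparing with (A.9), we get $\max_{\mathcal S}\langle\tilde g,y\rangle>r\|u\|_2$ w.h.p. By symmetry, the minimum is negative w.h.p. Since $\mathcal S$ is connected, some pair in it satisfies

$$\langle\tilde g,y\rangle=r\|u\|_2.\tag{A.13}$$

In either case, we select the pair $(\zeta,\pi)$ as a measurable function of $(c,Z)$ and the first three projections.

**Step 4: The remaining components.** Let $Y=\tilde\Xi y/r$. By (A.3) and (A.12), $\|X(\pi)-Z-Y\|_\infty\le J^{-4\delta}$. Lemma 1(ii) then gives

$$Y=\Lambda(\nu^0+\zeta)+d',\qquad\|d'\|_{(m)}\prec J^{-2\delta}\sqrt m .$$

We examine the four components of $Y$.

- On $\operatorname{span}(u)$ the component is exactly $u$, by (A.13).
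- On $V'$ it is conditionally Gaussian, because the fourth projection was not used to select $\pi$. By (A.12), its supremum norm is $o(1)$ w.h.p.
- On $\operatorname{span}(\nu^0)$ it is $\Lambda\nu^0+\nu^0\langle\nu^0,d'\rangle/\|\nu^0\|_2^2$. Here $\langle\nu^0,d'\rangle\prec J^{-2\delta}$, and the bound on $|\operatorname{supp}p|$ gives $\|\nu^0\|_2^2\gtrsim J^{-\delta}/\Lambda$. So the component is $p+o(1)$ in supremum norm.
- On $V$ the component $Y_V$ satisfies $\|Y_V\|_2\le\Lambda\rho+\sqrt{k/m}\,\|d'\|_{(m)}\prec J^{-2\delta}\sqrt k$.

**Step 5: A random rotation.** Let $Q$ be a uniformly random orthogonal map of $V$, conditionally independent of $\tilde\Xi$, extended by the identity on $V^\perp$. It fixes $\mathbf 1$, $Z$ and $\nu^0$. Hence $(c,Q\Xi)$ has the same law as $(c,\Xi)$, and the same vector $Z$.

We have $(Q\Xi)^\top(\nu^0+Q\zeta)=\Xi^\top(\nu^0+\zeta)$. So in the rotated problem, $\pi$ is optimal for the weights $\nu=\nu^0+Q\zeta$. W.h.p.,

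$$\|Q\zeta\|_\infty\prec J^{-2\delta}/k,\qquad\|QY_V\|_\infty\prec J^{-2\delta}.$$

Since $\nu^0\ge J^{-\delta}/k$ on $B$, the first bound gives $\nu\in\Delta^K$. The rotation changes $X(\pi)$ only by replacing $Y_V$ with $QY_V$, because $X(\pi)-Y$ is a multiple of $Z$.

Thus the following holds w.h.p. for the rotated problem, and so for the original one: there exist $\nu\in\Delta^K$ and $\pi\in\Pi(\nu)$ with

$$\|X(\pi)-(Z+p+u)\|_\infty\le1,\qquad\sum_{s:\,p_s=0}\nu_s\le2J^{-\delta}.$$

**Final result.** By Proposition 3.1, this $\pi$ is Pareto-optimal. Its disparity is at most

$$r(U-\hat\ell+2)=r\big(\mathcal D+\eta+o_P(\sqrt{\log K})\big).$$

All but $2J^{-\delta}$ of the weight lies on groups whose target is $\hat\ell$. Therefore

$$\min_sW_s(\pi)\le v\le\langle\nu,W(\pi^{mm})\rangle\le\langle\nu,W(\pi)\rangle\le\min_sW_s(\pi)+3r .$$

It follows that $W_s(\pi)-v=r\min\{(Z_s-\hat\ell)_+,\,U-\hat\ell\}+O(r)$ for all $s$. Together with Theorem 2, this gives (2) with $2\varepsilon$ in place of $\varepsilon$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎
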